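# PENALTY METHODS FOR OPTIMAL CONTROL ON NONMATCHING MESHES

Claude

*Autonomous unpublished manuscript*

**Abstract.** The differential equation in an optimal control problem without control constraints is replaced by a quadratic penalty. The state is approximated by continuous piecewise linear functions and the control by piecewise constants. On a common mesh, a penalty parameter proportional to the mesh spacing is known to give first-order accuracy for a linear-quadratic model problem. This paper allows the state and the control to have different uniform meshes, the larger spacing being $h$. For the model problem, under a nondegeneracy condition, the smallest attainable error is determined to within a logarithmic factor by the rational approximations to the ratio of the spacings. Every order between $2/3$ and $1$ occurs. For most pairs of meshes whose spacings differ by less than a factor of two, the smallest error has the exact order $(h/|\log h|)^{2/3}$. The upper bounds extend to smooth nonlinear problems that satisfy a coercivity condition and a constant rank condition.

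**Key words.** optimal control, penalty method, finite elements, nonmatching meshes, Diophantine approximation

**AMS(MOS) subject classifications.** 49M25, 65L60, 11J70

## 1. Introduction.

We consider finite-element approximations to the problem

$$
\begin{aligned}
&\text{minimize } C(z)=\int_I\varphi(x(t),u(t))\,dt\\
&\text{subject to } F(z)=f(x,u)-\dot x=0,\quad x(0)=a,
\end{aligned}\tag{1}
$$

where $I=[0,1]$, $z=(x,u)$, $x(t)\in R^n$, and $u(t)\in R^m$. Let $Z^h$ be the set of pairs with $x$ continuous and piecewise linear, $x(0)=a$, and $u$ piecewise constant. Writing $\|\cdot\|$ for the $L^2$ norm, the penalty approximation is

$$
\underset{z\in Z^h}{\text{minimize}}\quad J(z)=C(z)+\frac1{2\varepsilon}\|F(z)\|^2. \tag{2}
$$

Errors are measured in the norm $\|z\|_Z=\|x\|_{H^1}+\|u\|$. The most complete results concern the model problem

$$
\varphi(x,u)=\tfrac12(|x|^2+|u|^2),\qquad f(x,u)=Ax+Bu, \tag{3}
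$$

with constant matrices $A$ and $B$. For this problem, $E(\varepsilon)$ denotes the distance between the solutions of (1) and (2), and $E^*=\inf_{\varepsilon>0}E(\varepsilon)$.

Penalties for the system dynamics go back to Balakrishnan [2] and Lions [10]. Chen et al. [6] characterize, by an angle condition, the finite-element spaces for which the error bound separates into a term in $\varepsilon$ and a term in the mesh spacing $h$. Otherwise the approximation can lock as $\varepsilon\to0$; see also [1] and [4]. Hager [7, § 6] obtains from the standard energy argument the estimate

$$
E(\varepsilon)\le c\,(\varepsilon+h/\sqrt\varepsilon), \tag{4}
$$

which gives $E^*=O(h^{2/3})$. He finds this bound pessimistic in his experiments, and proves in [7, Theorem 4] that $\varepsilon=ch$ gives the error $O(h)$ for (3). That theorem assumes that the state and the control have the same mesh. More recently, Neuenhofen [11] and Neuenhofen and Kerrigan [12] have developed integral penalty methods for much more general problems, with upper bounds for the optimality gap and the residual. The freedom to give each variable its own mesh is presented in [11] as an advantage of the approach. Penalties that join nonmatching grids across an interface are studied, for example, by Boillat [5].

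What does it cost to use two different meshes in (2)? We answer this question for uniform meshes. The cost turns out to depend on the arithmetic of the mesh ratio, a dependence that we have not found in earlier work.

Let the coarse mesh have $K$ intervals and the fine mesh $N\ge K$ intervals. In *Case I* the control is on the coarse mesh and the state is on the fine mesh. In *Case II* the roles are exchanged. Put

$$
h=\frac1K,\qquad k=\frac1N,\qquad \alpha=\frac NK,\qquad \kappa=\frac{K^2}N,\qquad \mu=\frac1{\alpha\varepsilon}=\frac{\kappa h}{\varepsilon}.
$$

Let $\delta(q)$ be the distance from $q\alpha$ to the nearest integer, and define

$$
\lambda=\min_{q\ge1}\{q+\mu\,\delta(q)\},\qquad \rho=\min_{q\ge1}\{q+\sqrt{\kappa\,\delta(q)}\}, \tag{5}
$$

where $q$ runs over the integers. Consider (3) under a nondegeneracy condition, stated in § 5, which holds for every scalar problem with $aB\neq0$. We prove in both cases that, for $h$ small and $h\le\varepsilon\le1$,

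$$
c_1\Big(\varepsilon+\frac{h\lambda}{1+\log\lambda}\Big)\le E(\varepsilon)\le c_2(\varepsilon+h\lambda). \tag{6}
$$

Each side of (6) is attained by suitable meshes. Moreover,

$$
c_1\frac{h\rho}{1+\log\rho}\le E^*\le E(h\rho)\le c_2h\rho. \tag{7}
$$

Dirichlet's theorem states that for each real $Y\ge1$ there is an integer $q$ with $1\le q\le Y$ and $\delta(q)<1/Y$. It follows that

$$
\lambda\le2\max\{1,\sqrt\mu\},\qquad \rho\le2\max\{1,\kappa^{1/3}\}. \tag{8}
$$

Thus (4) is the consequence of (6) that ignores everything about $\alpha$ except Dirichlet's theorem.

For $N=K+1$ the method is first-order accurate, although the meshes have no interior node in common. For $N=K+K^{2/3}$, with $K$ a cube, no choice of $\varepsilon$ improves on $h^{2/3}$. For all but an arbitrarily small proportion of the $N$ between $K$ and $2K$, the best error has the exact order $(h/|\log h|)^{2/3}$, with constants that depend on the proportion. The lower bounds are proved only for (3). The upper bounds are also proved for smooth nonlinear problems, assuming coercivity, constant rank of $f_u$, and smallness of $\varepsilon+h/\varepsilon$.

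The analysis rests on a scalar difference equation that depends only on the meshes and on $\varepsilon$. It is introduced in § 2, and its solution is estimated in § 3. Section 4 uses this solution as a corrector to bound the error for nonlinear problems. The lower bounds are derived in § 5, the penalty parameter is optimized in § 6, and § 7 gives examples.

## 2. A difference equation.

Throughout, $c$ is a generic positive constant independent of $K$, $N$, and $\varepsilon$, and $\asymp$ means that the ratio of two quantities lies between two such constants. The coarse nodes are $t_j=jh$, and $I_j=(t_{j-1},t_j)$. For sequences we write $\|y\|^2=h\sum_{j=1}^K|y_j|^2$ and $\nabla y_j=y_j-y_{j-1}$. The inner product associated with either meaning of $\|\cdot\|$ is $\langle\cdot,\cdot\rangle$.

Let $P_c$ and $P_f$ be the $L^2$ projections onto piecewise constants for the coarse and the fine mesh, and let $Q\phi=\phi-P_f\phi$. We denote by $P_x$ the one of these projections that belongs to the state mesh, and by $P_u$ the other.

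The fractional part $\theta_j$ of $j\alpha$ is the relative position of $t_j$ in the fine interval $S_j$ that contains it. The sequence $\nu_j=\theta_j(1-\theta_j)$, defined for all integers $j$, is even and has period $K$. It satisfies

$$
\nu_0=\nu_K=0,\qquad \tfrac12\delta(j)\le\nu_j\le\min\{\delta(j),\tfrac14\},\qquad |\nu_{j+q}-\nu_j|\le\delta(q). \tag{9}
$$

**LEMMA 1.** *Suppose that $\phi$ is Lipschitz continuous on each $I_j$, with jump $[\phi]_j$ at $t_j$, and let $\Phi_j=\int_0^{t_j}Q\phi\,dt$. Then $P_cQ\phi=\nabla\Phi_j/h$ on $I_j$. If $\nu_j=0$, then $\Phi_j=0$. Otherwise*

$$
\Phi_j=-k\nu_j\Big([\phi]_j+\frac k2\phi'_j\Big), \tag{10}
$$

*where $\phi'_j$ is a mean of $\dot\phi$ over $S_j$ with respect to a probability density bounded by $2/k$. On $S_j$ we have*

$$
P_f|Q\phi|^i\le c\big(k^i\|\dot\phi\|_{L^\infty}^i+\nu_j|[\phi]_j|^i\big),\qquad i=1,2, \tag{11}
$$

*and on a fine interval without an interior coarse node, (11) holds without the jump term.*

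*Proof.* Since $Q\phi$ has mean zero on each fine interval, only $S_j$ contributes to $\Phi_j$. As $k\le h$, no other coarse node is interior to $S_j$. A unit step at the relative position $\theta$ in $S_j$ contributes
$$-k\min\{\theta,\theta_j\}(1-\max\{\theta,\theta_j\}).$$
This is a tent function of height $k\nu_j$ and area $k^2\nu_j/2$, with the sign reversed. Superposition gives (10). For the unit step $\chi$ at $t_j$, the means of $|Q\chi|$ and $|Q\chi|^2$ on $S_j$ are $2\nu_j$ and $\nu_j$, which gives (11). □

To see how the $\nu_j$ enter (2), take $f=u$ in Case I, and suppose that the exact control $u^*$ has slope one. If the discrete control is $u^*(t_j)+he_j$ on $I_j$, then the part of the squared residual that no discrete state can remove is $kh^2\sum_j\nu_j(1+\nabla e_{j+1})^2$. This suggests the problem

$$
\text{minimize}\quad\sum_{j=1}^K\big\{e_j^2+\mu\nu_j(1+\nabla e_{j+1})^2\big\} \tag{12}
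$$

over sequences of period $K$. From now on $e$ denotes its solution, and $D=\|e\|$. The solution is characterized by

$$
\sigma_j=\nu_j(1+\nabla e_{j+1}),\qquad e_j=\mu\nabla\sigma_j. \tag{13}
$$

**LEMMA 2.** *We have $0\le\sigma_j\le1/4$, $|e_j|\le\mu/4$, $\nabla e_j\ge-1$, $e_{1-j}=-e_j$, and $D^2\le\mu/4$.*

*Proof.* By (13), $1+\nabla e_{j+1}=1+\mu(\sigma_{j+1}-2\sigma_j+\sigma_{j-1})$. Hence $\sigma_j\ge\nu_j$ at a minimum of $\sigma$, and $\sigma_j\le\nu_j$ at a maximum. This gives the first two claims. If $\nu_j>0$, then $1+\nabla e_{j+1}=\sigma_j/\nu_j\ge0$. If $\nu_j=0$, then $\sigma_j=0$ is a minimum, and again $1+\nabla e_{j+1}\ge0$. The symmetry follows from uniqueness, since $\nu$ is even. The last claim follows by comparison with the zero sequence in (12). □

The next lemma is a variant of the hypercircle inequality of Prager and Synge [13]. It will be used for both upper and lower bounds.

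**LEMMA 3.** *Let $g$ be a vector-valued function on $I$ with Lipschitz constant $c_g$, and put $g_j=g(t_j)$. Given $w_1,\dots,w_K$, define $\tau_0=\tau_K=0$ and $\tau_j=\nu_j(g_j+\nabla w_{j+1})$ for $0<j<K$. Then*

$$
\|ge\|\le\|w\|+\mu\|\nabla\tau\|+c_g\mu h .
$$

*Proof.* Put $y=w-ge$ and $\chi_j=e_{j+1}\nabla g_{j+1}$. For $0<j<K$ we have $\tau_j-g_j\sigma_j=\nu_j(\nabla y_{j+1}+\chi_j)$, so that
$$(\tau_j-g_j\sigma_j)^T\nabla y_{j+1}\ge-|\chi_j|^2/16.$$
Summation by parts and Lemma 2 give

$$
\langle\mu\nabla(\tau-g\sigma),y\rangle\le\mu c_g^2h^2D^2/16\le(c_g\mu h/8)^2 .
$$

By (13), $\mu\nabla(\tau-g\sigma)=v-ge$, where $v_j=\mu\nabla\tau_j-\mu\sigma_{j-1}\nabla g_j$. Therefore the left side equals
$$\|ge-(v+w)/2\|^2-\|(v-w)/2\|^2,$$
and it follows that $\|ge\|\le\|v\|+\|w\|+c_g\mu h/8$. Finally, $\|v\|\le\mu\|\nabla\tau\|+c_g\mu h/4$. □

## 3. Estimates for the difference equation.

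We first construct trial sequences for Lemma 3 with $g=1$. As in one-dimensional homogenization, the flux is built from harmonic means.

Fix an integer $L\ge1$. For each $i$ put
$$\Gamma_i=\Big(\sum_{r=0}^{L-1}1/\nu_{i+r}\Big)^{-1},\qquad \omega_{i,r}=\Gamma_i/\nu_{i+r}.$$
If one of these $\nu_{i+r}$ vanishes, put $\Gamma_i=0$, and let $\omega_{i,r}$ be one at the first such $r$ and zero otherwise. In either case the $\omega_{i,r}$, $0\le r<L$, are nonnegative with sum one, and $\nu_{i+r}\omega_{i,r}=\Gamma_i$. Define

$$
\Omega_{i,r}=\sum_{s=0}^{r-1}\omega_{i,s}-\frac rL,\qquad w_j=\sum_{r=0}^{L}\Omega_{j-r,r},\qquad \tau_j=\sum_{r=0}^{L-1}\Gamma_{j-r}.
$$

Since $\Omega_{i,0}=\Omega_{i,L}=0$, we have $1+\nabla w_{j+1}=\sum_{r=0}^{L-1}\omega_{j-r,r}$. Thus $\tau_j=\nu_j(1+\nabla w_{j+1})$. Also $\nabla\tau_j=\Gamma_j-\Gamma_{j-L}$. All these sequences have period $K$, so Lemma 3 yields

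$$
D\le\sum_{r=1}^{L-1}\|\Omega_{\cdot,r}\|+\mu\|\Gamma_\cdot-\Gamma_{\cdot-L}\|. \tag{14}
$$

**LEMMA 4.** *For all $K$, $N$, and $\mu$, we have $1+D\le\lambda$.*

*Proof.* Regard $\Gamma_i$ as a function of $\nu_i,\dots,\nu_{i+L-1}$. It is continuous on the closed orthant. In the interior its partial derivatives are $\omega_{i,r}^2$, whose sum is at most one. Hence $|\Gamma_j-\Gamma_{j-L}|\le\delta(L)$ by (9). Since $|\Omega_{i,r}|\le1$, (14) gives $D\le L-1+\mu\delta(L)$ for every $L$. □

For the lower bound, we show that $e$ must be large near each coarse node that almost coincides with a fine node. Sums like the one in (16) below are classical; see [3].

**LEMMA 5.** *For each $\vartheta\in(0,1]$ there is a $\lambda_0$ such that, whenever $\mu\le K$ and $\lambda\ge\lambda_0$,*

$$
h\sum_{1\le j\le\vartheta K}e_j^2\ge c\,\vartheta\,\frac{\lambda^2}{\log^2\lambda}.
$$

*Proof.* We take $\lambda$ large throughout. Let $\ell=\log\lambda$ and $\delta_0=\min\{\delta(i):1\le i\le\lambda/2\}$. By (5) and Dirichlet's theorem, $\lambda/(2\mu)\le\delta_0\le2/\lambda$. Put
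$$L=\lfloor1/(\delta_0\sqrt\ell)\rfloor,\qquad T=\lceil640L\ell\rceil.$$
Then $1/2\le L\delta_0\sqrt\ell\le1$, and consequently

$$
L\ge\frac{\lambda}{4\sqrt\ell},\qquad \mu\ge\frac{\lambda L\sqrt\ell}2,\qquad L\le\frac{2K}\lambda,\qquad T\delta_0>2. \tag{15}
$$

We begin by proving that

$$
\delta(i)\ge\delta_0\quad\text{for }1\le i\le4L,\qquad \sum_{L<i\le2L}\frac1{\delta(i)}\le40L\ell. \tag{16}
$$

Let $q$ minimize $\delta(i)$ over $1\le i\le\min\{\lambda/2,8L\}$. Then $\delta_0\le\delta(q)\le1/(8L)$. The second inequality follows from Dirichlet's theorem if $8L\le\lambda/2$, and from $\delta(q)=\delta_0$ otherwise. By minimality, the integer $p$ nearest to $q\alpha$ is prime to $q$.

For $1\le i\le4L$ we have $|i\alpha-ip/q|=i\delta(q)/q\le1/(2q)$. If $q$ divides $i$, then $\delta(i)=(i/q)\delta(q)\ge\delta_0$. If not, then

$$
\delta(i)\ge\tfrac12\operatorname{dist}(ip/q,\mathbb Z)\ge\frac1{2q}\ge\frac1{16L}\ge\delta_0 .
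$$

This proves the first part of (16). The multiples of $q$ contribute at most $1/\delta(q)\le2L\sqrt\ell$ to the sum. Each nonzero residue class occurs at most $L/q+1$ times, so the other terms contribute at most
$$(L/q+1)\,4q\sum_{1\le r\le q/2}1/r\le36L\ell.$$
This proves (16).

Call $j$ *weak* if $\delta(j)\le1/T$. If $j$ is weak and $1\le i\le4L$, then (15) and (16) give $\delta(j+i)\ge\delta(i)/2>1/T$. Thus weak indices are more than $4L$ apart, and

$$
\sum_{L<i\le2L}1/\nu_{j+i}\le160L\ell. \tag{17}
$$

We claim that for every weak $j$,

$$
\sum_{j-L<i\le j+3L}e_i^2\ge c\min\Big\{L^3,\frac{\mu^2}{L\ell^2}\Big\}\ge\frac{cL\lambda^2}{\ell}. \tag{18}
$$

The second inequality comes from (15). For the first, suppose that $|e_i|>L/4$ for some $i\in[j,j+2L+1]$. Since $\nabla e\ge-1$, we have $|e|\ge L/8$ at all indices within distance $L/8$ to the right of $i$ if $e_i>0$, and to the left of $i$ if $e_i<0$. The sum is then at least $(L/8)^3$.

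Otherwise $|e|\le L/4$ on $[j,j+2L+1]$. Then (13) gives $\sigma_j\le(1+L/2)/T\le1/(640\ell)$, and also

$$
\sum_{L<i\le2L}\frac{\sigma_{j+i}}{\nu_{j+i}}=L+e_{j+2L+1}-e_{j+L+1}\ge\frac L2 .
$$

By (17), $\sigma_{j+i}\ge1/(320\ell)$ for some $i\in(L,2L]$. Hence

$$
e_{j+1}+\dots+e_{j+i}=\mu(\sigma_{j+i}-\sigma_j)\ge\frac{\mu}{640\ell},
$$

and the Schwarz inequality completes the proof of (18).

To count weak indices, divide the circle into $T$ equal arcs. One arc contains at least $\vartheta K/(2T)$ of the points $j\alpha$ with $0\le j\le\vartheta K/2$. Subtracting the smallest of these indices from each of them produces at least $\vartheta K/(2T)$ weak indices in the same range. The corresponding intervals in (18) are disjoint, and by (15) they lie in $(-L,\vartheta K]$. Adding the inequalities (18) and using $e_{1-j}=-e_j$, we obtain

$$
2\sum_{1\le j\le\vartheta K}e_j^2\ge\frac{\vartheta K}{2T}\cdot\frac{cL\lambda^2}\ell\ge\frac{c\,\vartheta K\lambda^2}{\ell^2}.\qquad\square
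$$

The logarithm in Lemma 5 is really present when $\alpha$ has no unusually good rational approximation. For large $\mu$, we now redefine
$$\ell=\log\mu,\qquad L=\lceil\sqrt{\mu/\ell}\,\rceil,\qquad T=L\ell.$$
Given $\eta\in(0,1]$, we say that $\alpha$ is *$\eta$-regular at level $\mu$* if, for positive integers $q$,

$$
\delta(q)\ge\frac\eta{\sqrt{qL}}\ \ (q\le L),\qquad \delta(q)\ge\frac\eta{\sqrt\mu}\ \ (q\le\sqrt\mu),\qquad \delta(q)>0\ \ (q\le T). \tag{19}
$$

**LEMMA 6.** *If $\alpha$ is $\eta$-regular at level $\mu$, and $\mu$ is large enough depending on $\eta$, then $\lambda\ge\eta\sqrt\mu$ and $D\le c\sqrt\mu/\log\mu$, where $c$ depends only on $\eta$.*

*Proof.* The bound for $\lambda$ follows from the second condition in (19). To bound $D$ we apply (14). Let $V_j=\min\{1/\nu_j,T\}$, let $\bar V$ be its mean over a period, and put

$$
X_{i,r}=\sum_{s=0}^{r-1}(V_{i+s}-\bar V)\quad(0\le r\le L),\qquad R_i=L\bar V+X_{i,L}.
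$$

First we bound $R_i$ from below. Dirichlet's theorem gives coprime $p$ and $q\le L$ with $|q\alpha-p|<1/L$, and (19) implies $q>\eta^2L$. Any $q$ consecutive points $j\alpha$ lie within $1/q$ of the $q$ distinct points of a translate of the grid of spacing $1/q$ on the circle. They can therefore be labeled $r=1,\dots,q$ so that $\delta(j)\le(r+1)/q$. Since $q\le T$, the sum of the corresponding $V_j$ is at least $q\sum_{r=1}^q1/(r+1)\ge q\log(q/2)$. An interval of $L$ indices contains at least $L/(2q)$ disjoint blocks of this kind. For large $\mu$ we conclude that

$$
R_i\ge\tfrac12L\log(\eta^2L/2)\ge T/8,\qquad L\bar V\ge T/8,\qquad \Gamma_i\le1/R_i\le8/T. \tag{20}
$$

Next we estimate $X$ by the usual Fourier argument (compare [9]). Let $K'$ be the denominator of $\alpha$ in lowest terms. By (19), $K'>T$. Over a period, $\theta_j$ covers the cyclic group $\{0,1/K',\dots,(K'-1)/K'\}$ uniformly. On this group, $V=\int_0^T\chi_s\,ds$, where $\chi_s$ is the indicator of the set where $\theta(1-\theta)<1/s$. This set is an arc, and it contains a proportion at most $4/s+1/K'\le5/s$ of the group.

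For $0<|q|\le K'/2$, the $q$th Fourier coefficient of $\chi_s$ is thus at most $\min\{5/s,1/(2|q|)\}\le10/(s+|q|)$ in modulus. That of $V$ is at most $10\log(1+T/|q|)$. Parseval's identity gives

$$
\|X_{\cdot,r}\|^2\le c\sum_{q\ge1}\log^2(1+T/q)\,\min\{L,1/\delta(q)\}^2 .
$$

For each integer $Y\ge1$ we have

$$
\sum_{q\le Y}\min\{L,1/\delta(q)\}^2\le cYL .
$$

Indeed, for $Y\le L$ the points $0,\alpha,\dots,Y\alpha$ are separated by $\eta/\sqrt{YL}$ on the circle. For $Y>L$, each block of $L$ consecutive points is separated by $\eta/L$ and contributes at most $cL^2$. Splitting the series into dyadic parts, we find that

$$
\|X_{\cdot,r}\|^2\le cL\sum_{Y=1,2,4,\dots}Y\log^2(1+2T/Y)\le cLT=cT^2/\ell. \tag{21}
$$

Call $i$ exceptional if $\nu_{i+r}<1/T$ for some $0\le r<L$. The proportion of exceptional indices is at most $5L/T=5/\ell$. For these we use $|\Omega_{i,r}|\le1$ and $|\Gamma_i-1/(L\bar V)|\le8/T$. For all other indices,

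$$
\Omega_{i,r}=\frac{X_{i,r}-(r/L)X_{i,L}}{R_i},\qquad \Gamma_i-\frac1{L\bar V}=-\frac{X_{i,L}}{R_iL\bar V}.
$$

By (20) and (21), $\|\Omega_{\cdot,r}\|\le c/\sqrt\ell$ and $\|\Gamma-1/(L\bar V)\|\le c/(T\sqrt\ell)$. Hence (14) gives
$$D\le c(L+\mu/T)/\sqrt\ell\le c\sqrt\mu/\ell.\qquad\square$$

## 4. Error estimates.

We return to the nonlinear problem (1). Let $z^*=(x^*,u^*)$ be a local minimizer, let $H(z,p)=\varphi(z)+p^Tf(z)$, and put
$$A=f_x(z^*),\qquad B=f_u(z^*),\qquad Mz=Ax+Bu-\dot x.$$
We make three assumptions.

(A1) The functions $f$ and $\varphi$ are $C^3$ near the range of $z^*$. Both $z^*$ and the costate $p^*$ are $C^2$, and
$$\dot p^*+H_x(z^*,p^*)=0,\qquad p^*(1)=0,\qquad H_u(z^*,p^*)=0.$$

(A2) For some $c>0$, $\langle z,H_{zz}(z^*,p^*)z\rangle\ge c\|u\|^2$ whenever $z=(x,u)\in H^1\times L^2$, $x(0)=0$, and $Mz=0$.

(A3) The rank of $B(t)$ is independent of $t$.

All three hold for (3). By [7, Lemma 6], (A2) implies that there are positive constants $\bar\varepsilon$ and $\beta$ with

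$$
\langle z,H_{zz}(z^*,p^*)z\rangle+\|Mz\|^2/\bar\varepsilon\ge\beta\|z\|_Z^2\quad\text{whenever }z\in H^1\times L^2,\ x(0)=0. \tag{22}
$$

By (A3), the pseudoinverse $B^+$ is continuously differentiable.

Let $Z_0^h$ be the finite-element space with the initial condition $x(0)=0$, and put

$$
\Delta=\varepsilon+h+hD .
$$

In the following, the upper sign in $\pm$ or $\mp$ refers to Case I and the lower sign to Case II. We set

$$
g=B^T(B\dot u^*+sA\dot x^*),\qquad s=\frac1{2\alpha}\ \text{ in Case I},\qquad s=1-\frac1{2\alpha}\ \text{ in Case II}. \tag{23}
$$

**LEMMA 7.** *Assume (A1) and (A3), and let $h\le\varepsilon\le1$ with $h$ sufficiently small. Suppose either that $\varepsilon+h/\varepsilon$ is sufficiently small or that the problem is (3). Then there is a $\tilde z\in Z^h$ such that, with $\tilde p=F(\tilde z)/\varepsilon$,*

$$
\|\tilde z-z^*\|_Z\le c\Delta,\qquad |J'(\tilde z)d|\le c\Delta\|d\|_Z\quad\text{for all }d\in Z_0^h, \tag{24}
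$$

$$
\|\tilde z-z^*\|_{L^\infty}+\big\|P_u|\tilde p-p^*|\,\big\|_{L^\infty}\le c(\varepsilon+h/\varepsilon). \tag{25}
$$

*Proof.* We write $\Delta_j$ for a generic sequence of the form $\Delta+h\sum_{|i-j|\le c}|e_i|$, where the range of summation may increase from line to line. Its norm is at most $c\Delta$. By Lemma 2 and $h\mu\le h/\varepsilon$,
$$h\le\Delta_j\le c(\varepsilon+h/\varepsilon)\le c.$$
Estimates for functions that involve $\Delta_j$ are understood to hold on $I_j$ and its neighbors.

Let $\gamma=\dot u^*+sB^+A\dot x^*$, so that $B^TB\gamma=g$. Let $b=0$ in Case I and $b=-B^+A\dot x^*$ in Case II. Define

$$
v(t)=u^*(t_j)+he_j\gamma(t_j)+(t-t_j)b(t_j)\quad\text{on }I_j,\qquad \tilde u=P_uv,
$$

and determine $\tilde x$ from

$$
\dot{\tilde x}=P_x\big(f(\tilde x,\tilde u)-\varepsilon p^*\big),\qquad \tilde x(0)=a. \tag{26}
$$

After modifying $f$ away from the range of $z^*$, we may assume that it is globally Lipschitz continuous. For small $h$, (26) is then solved interval by interval with the contraction mapping theorem. The discrete Gronwall inequality gives
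$$\|\tilde x-x^*\|_{L^\infty}\le c(\varepsilon+h+\|\tilde u-u^*\|)\le c\Delta.$$
It follows that $v-u^*$, $\tilde z-z^*$, and $\dot{\tilde x}-\dot x^*$ are $O(\Delta_j)$. This proves the first estimates in (24) and (25), and shows that the modification of $f$ is immaterial. By (26),

$$
\tilde p=P_xp^*+r/\varepsilon,\qquad r=f(\tilde z)-P_xf(\tilde z).
$$

The main step is to show that

$$
P_u|r|=O(h),\qquad P_u(B^Tr)=O(\varepsilon\Delta_j). \tag{27}
$$

With the smooth coefficients evaluated at $t_j$, the jump of $v$ is

$$
[v]_j=h(\dot u^*-b+\gamma\nabla e_{j+1})+O(h\Delta_j).
$$

Since $\nu_j\nabla e_{j+1}=\sigma_j-\nu_j$ is bounded, $\nu_j[v]_j=O(h)$. Also $[v]_j=O(\Delta_j)$. For $\hat f=f(\tilde x,v)$ we therefore have $\nu_j[\hat f]_j=\nu_jB[v]_j+O(h\Delta_j)$. The definitions of $s$ and $b$ give $B^TB(\dot u^*-b)-g=\mp B^TA\dot x^*/(2\alpha)$, and so

$$
\nu_jB^T[\hat f]_j=h\sigma_jg\mp\frac k2\nu_jB^TA\dot x^*+O(h\Delta_j). \tag{28}
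$$

Between the nodes, the derivative of $\hat f$ is $A\dot x^*+Bb+O(\Delta_j)$. In Case II, $B^T(A\dot x^*+Bb)=0$.

Let $\psi$ be a primitive of $A\dot x^*$. Put $\phi=\hat f$ in Case I and $\phi=\psi-\hat f$ in Case II. In both cases $[\phi]_j=\pm[\hat f]_j$ and $B^T\dot\phi=B^TA\dot x^*+O(\Delta_j)$. When (28) is inserted in (10), the terms containing $A\dot x^*$ cancel, leaving

$$
\Phi_j=O(kh),\qquad B(t_j)^T\Phi_j=\mp kh\,\sigma_jg(t_j)+O(kh\Delta_j).
$$

Now $k\nabla\sigma_j=ke_j/\mu=\varepsilon he_j$ by (13), and $k\le\varepsilon$. Taking differences and using Lemma 1, we obtain

$$
P_f|Q\phi|=O(h),\qquad P_cQ\phi=O(k),\qquad B^TP_cQ\phi=O(\varepsilon\Delta_j). \tag{29}
$$

In Case I, $r=Q\phi$ and $P_u=P_c$. The fine intervals that meet $I_j$ have total length at most $3h$, so $P_c|r|=O(h)$. As $B$ varies by $O(h)$ on $I_j$, (29) gives (27).

In Case II, expand $f$ on each fine interval about $(P_f\tilde x,\tilde u)$. The linear terms in $\hat f$ have mean zero, and (11) gives $P_f|Qv|^2=O(h\Delta_j)$. Hence

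$$
P_f\hat f=f(P_f\tilde x,\tilde u)+O(h\Delta_j),\qquad f(\tilde z)=f(P_f\tilde x,\tilde u)+Q\psi+O(h\Delta_j).
$$

Thus $f(\tilde z)=\hat f+Q\phi+O(h\Delta_j)$, and

$$
r=(\hat f-P_c\hat f)+Q\phi-P_cQ\phi+O(h\Delta_j).
$$

The first term is $O(h)$. Its product with $B^T$ is $O(h\Delta_j)$, by the choice of $b$. Since $Q\phi$ has mean zero on each fine interval, $P_f(B^TQ\phi)=O(kh)$. Together with (29), this proves (27).

The remaining part of (25) follows from (27). Finally, for $d=(\xi,w)\in Z_0^h$,

$$
J'(\tilde z)d=\langle H_z(\tilde z,\tilde p),d\rangle-\langle\tilde p,\dot\xi\rangle .
$$

The same expression vanishes at $(z^*,p^*)$, and $\langle r,\dot\xi\rangle=0$. Hence
$$J'(\tilde z)d=O(\Delta\|d\|_Z)+\langle r,f_z(\tilde z)d\rangle/\varepsilon.$$
Since $P_xr=0$,

$$
\langle r,f_z(\tilde z)d\rangle=\langle r,(f_z(\tilde z)-f_z(z^*))d\rangle+\langle r,A\xi-P_x(A\xi)\rangle+\langle P_u(B^Tr),w\rangle .
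$$

By (27), the first term is at most $ch\Delta(\|\xi\|_{L^\infty}+\|w\|)$, and the third is at most $c\varepsilon\Delta\|w\|$. For the second, $\int_{I_j}|r|\,dt=O(h^2)$, while $|A\xi-P_x(A\xi)|$ is bounded on $I_j$ by the variation of $A\xi$ over $I_j$ and its neighbors. This term is therefore at most $ch^2\|\xi\|_{H^1}$. Dividing by $\varepsilon\ge h$ gives (24). □

**THEOREM 1.** *Assume (A1)–(A3). There are positive constants $r_0$, $\zeta$, and $c$ with the following property. If $\varepsilon+h/\varepsilon\le\zeta$, then $J$ attains its minimum over $\{z\in Z^h:\|z-z^*\|_{L^\infty}\le r_0\}$, and every minimizer $z^h$ satisfies*

$$
\|z^h-z^*\|_Z\le c(\varepsilon+h+hD)\le c(\varepsilon+h\lambda). \tag{30}
$$

*For problem (3), estimate (30) holds for the solution of (2) whenever $h\le\varepsilon\le1$ and $h$ is sufficiently small.*

*Proof.* If $\zeta$ is small relative to $r_0$, then the compact set in question contains $\tilde z$, by (25). Let $d=z^h-\tilde z$ and $\mathcal L(z)=C(z)+\langle\tilde p,F(z)\rangle$. Then $\mathcal L'(\tilde z)=J'(\tilde z)$, and

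$$
0\ge J(z^h)-J(\tilde z)=\mathcal L(z^h)-\mathcal L(\tilde z)+\frac1{2\varepsilon}\|F(z^h)-F(\tilde z)\|^2 .
$$

The control component of $d$ is constant on each control interval, and the state component is bounded by $c\|d\|_Z$. Hence (25) gives $\int_I|\tilde p-p^*|\,|d|^2dt\le c\zeta\|d\|_Z^2$. Also $F(z^h)-F(\tilde z)=Md+O(r_0|d|)$ pointwise.

Take $\zeta\le\bar\varepsilon$, and decrease the coefficient $1/\varepsilon$ above to $1/\bar\varepsilon$. Taylor's theorem, (22), and (24) then yield

$$
0\ge-c\Delta\|d\|_Z+\Big(\frac\beta2-cr_0-c\zeta\Big)\|d\|_Z^2 .
$$

For small $r_0$ and $\zeta$, this implies $\|d\|_Z\le c\Delta$. Now (30) follows from (24) and Lemma 4.

For problem (3), the identity
$$J(\tilde z+d)-J(\tilde z)=J'(\tilde z)d+\tfrac12\|d\|^2+\frac1{2\varepsilon}\|Md\|^2$$
gives the same conclusion for all $\varepsilon\in[h,1]$. □

## 5. The linear-quadratic problem.

We now derive lower bounds for (3). Here $z^*$ is smooth, $\dot p^*+A^Tp^*+x^*=0$, $p^*(1)=0$, and $u^*=-B^Tp^*$. If $z^h$ solves (2) and $\pi=Mz^h/\varepsilon$, then

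$$
\langle z^h,d\rangle+\langle\pi,Md\rangle=0=\langle z^*,d\rangle+\langle p^*,Md\rangle\quad\text{for all }d\in Z_0^h. \tag{31}
$$

Some hypothesis is needed to exclude solutions that are approximated unusually well. We use the following one.

(N) For each $s\in[0,1]$, the function $B^T(B\dot u^*+sA\dot x^*)$ is nonzero at $t=0$ or at $t=1$.

The value of this function at $t=1$ is $B^T(BB^T+sA^2)x^*(1)$, and $x^*(1)\ne0$ if $a\ne0$. Thus (N) holds, for example, if $a\ne0$, $A$ is symmetric, and $B$ has rank $n$. By compactness, (N) provides a $\vartheta>0$, independent of the meshes, such that the function $g$ in (23) satisfies

$$
|g|\ge c\quad\text{on }[0,\vartheta]\quad\text{or}\quad|g|\ge c\quad\text{on }[1-\vartheta,1]. \tag{32}
$$

**LEMMA 8.** *Assume (N), and let $h$ be sufficiently small. Then*

$$
E(\varepsilon)\ge c(h+\min\{\varepsilon,1\})\quad\text{for all }\varepsilon>0,\qquad E(\varepsilon)\ge cE(h)\quad\text{for }0<\varepsilon\le h. \tag{33}
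$$

*Proof.* Taking $s=0$ and $s=1$ in (N) shows that neither $u^*$ nor $\dot x^*$ is constant. One of these functions is approximated by piecewise constants on the coarse mesh, so $E\ge ch$.

Next take $d=(\xi,0)$ in (31), where $\xi$ interpolates $tx^*(t)$. For small $h$, $\langle x^*,\xi\rangle$ is bounded below by a positive constant. Since $\|\pi\|\le cE/\varepsilon$, we obtain $1\le c(E+E/\varepsilon)$. This proves the first part of (33).

For the second part, let $z^I\in Z^h$ interpolate $z^*$, so that $\|z^I-z^*\|_Z+\|Mz^I\|\le ch$. Interpolating the solution of $A\xi-\dot\xi=p^*$, $\xi(0)=0$, we also obtain $d^I\in Z_0^h$ with $\|d^I\|\le c$ and $\|p^*-Md^I\|\le ch$.

Equip $Z_0^h$ with the $L^2$ inner product. Let $\mathcal P$ be the projection onto this space, let $\mathcal M$ be the restriction of $M$ to it, and put $\mathcal R=(\varepsilon+\mathcal M^*\mathcal M)^{-1}$. By (31), $z^h-z^I=y+y'$, where

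$$
y=-\mathcal R\mathcal M^*Mz^I,\qquad y'=\varepsilon\mathcal R\big[\mathcal P(z^*-z^I)+\mathcal M^*p^*\big].
$$

The operators $\varepsilon\mathcal R$, $\sqrt\varepsilon\,\mathcal M\mathcal R$, $\sqrt\varepsilon\,\mathcal R\mathcal M^*$, $\mathcal R\mathcal M^*\mathcal M$, and $\mathcal M\mathcal R\mathcal M^*$ have norm at most one. Writing $p^*=\mathcal Md^I+(p^*-Md^I)$, we see that for $\varepsilon\le h$,

$$
\|y'\|+\|My'\|+\|My\|\le ch .
$$

Since $\|z\|_Z\le c(\|z\|+\|Mz\|)$, it follows that $E(\varepsilon)+h\asymp\|y\|+h$ for $\varepsilon\le h$. By the spectral theorem, $\|y\|$ is a nonincreasing function of $\varepsilon$. Hence $E(h)\le c(E(\varepsilon)+h)\le cE(\varepsilon)$. □

**LEMMA 9.** *Assume (N). If $h$ is sufficiently small and $h\le\varepsilon\le1$, then $h\|ge\|\le cE(\varepsilon)$.*

*Proof.* We use $h\le cE$ throughout. Taking $d=(0,w)$ in (31) gives $\|P_uB^T(\pi-p^*)\|\le E$.

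Next take $d=(\xi,0)$, where $\dot\xi=P_x(A\xi+\pi-p^*)$ and $\xi(0)=0$. As with (26), $\|\xi\|_{H^1}\le c\|P_x(\pi-p^*)\|$. From (31),

$$
\begin{aligned}
\|P_x(\pi-p^*)\|^2&=\langle x^h-x^*,\xi\rangle+\langle\pi-p^*,A\xi-P_x(A\xi)\rangle\\
&\le c(E+h\|\pi-p^*\|)\|\xi\|_{H^1}.
\end{aligned}
$$

Since $h\|\pi\|\le cE$, we conclude that $\|P_x(\pi-p^*)\|\le cE$. Thus both $P_c$ and $P_f$ map $B^T(\pi-p^*)$ to a function of norm at most $cE$. Because $\|Qp^*\|\le ch$, it follows that

$$
\|B^TP_cQ\pi\|\le cE. \tag{34}
$$

Now $\varepsilon Q\pi=Q\phi$, where $\phi=Ax^h+Bu^h$ in Case I and $\phi=Ax^h-\dot x^h$ in Case II. Using the constant values of $u^h$ or $\dot x^h$ on $I_j$, define

$$
hw_j=B^TB\big(u^h|_{I_j}-u^*(t_j)\big)\ \text{ in Case I},\qquad hw_j=B^T\big(\dot x^h|_{I_j}-\dot x^*(t_j)\big)\ \text{ in Case II}.
$$

Then $h\|w\|\le cE$. The jump $B^T[\phi]_j$ equals $h(\nabla w_{j+1}+B^TB\dot u^*(t_j))+O(h^2)$ in Case I, and $-h(\nabla w_{j+1}+B^T\ddot x^*(t_j))+O(h^2)$ in Case II. In both cases $\dot\phi=A\dot x^h$.

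Let $\tau$ be defined from $w$ and $g$ as in Lemma 3. By (10) and (23),

$$
B^T\Phi_j=\mp kh(\tau_j+\chi_j),\qquad |\chi_j|\le c\Big(h+\frac{\sqrt k}{h}\|\dot x^h-\dot x^*\|_{L^2(S_j)}\Big),
$$

with $\chi_j=0$ when $\nu_j=0$. The intervals $S_j$ with $\nu_j\neq0$ are distinct, so $\|\chi\|\le c(h+\sqrt{k/h}\,E)\le cE$.

By Lemma 1, (34) states that $(k/\varepsilon)\|\nabla(\tau+\chi)\|\le cE$. Since $k/\varepsilon=h\mu\le1$, we obtain $h\mu\|\nabla\tau\|\le cE$. Lemma 3 completes the proof. □

**THEOREM 2.** *Consider problem (3) under hypothesis (N), in either Case I or Case II. There are positive constants $c_1$, $c_2$, and $K_0$, depending only on $A$, $B$, and $a$, such that (6) holds whenever $N\ge K\ge K_0$ and $h\le\varepsilon\le1$.*

*Proof.* The upper bound is part of Theorem 1. Lemma 8 gives $E\ge c(\varepsilon+h)$, which suffices when $\lambda<\lambda_0$. Suppose that $\lambda\ge\lambda_0$, and note that $\mu\le K$. Since $e_{K+1-j}=-e_j$, Lemma 5 applies at either end of the interval. By (32), $\|ge\|\ge c\lambda/\log\lambda$, and Lemma 9 gives the lower bound. □

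## 6. The optimal penalty parameter.

By (33), taking $\varepsilon$ outside $[h,1]$ cannot reduce the error by more than a constant factor. It remains to optimize within this interval.

**THEOREM 3.** *For problem (3) under hypothesis (N), estimate (7) holds whenever $N\ge K\ge K_0$. For a nonlinear problem that satisfies (A1)–(A3), take $\varepsilon=2h\rho/\zeta$. Then, for small $h$, the minimizers of Theorem 1 satisfy $\|z^h-z^*\|_Z\le ch\rho$.*

*Proof.* Since $\delta(K)=0$, we have $h\le h\rho\le1$. If $\varepsilon\ge h\rho$, then $\mu\le\kappa/\rho$. For the $q$ that attains $\rho$ in (5), it follows that

$$
\lambda\le q+\kappa\delta(q)/\rho\le q+\sqrt{\kappa\delta(q)}=\rho .
$$

The upper bounds now follow from Theorem 1, where we may assume $\zeta\le1$. In the nonlinear case, (8) shows that $\varepsilon+h/\varepsilon\le\zeta$ for small $h$.

If $\varepsilon\ge h\rho$, then $E(\varepsilon)\ge ch\rho$ by (33). If $h\le\varepsilon\le h\rho$, then $\mu\ge\kappa/\rho$. For each $q$, either $q\ge\rho/2$ or $\kappa\delta(q)\ge\rho^2/4$, and so $\lambda\ge\rho/4$. The function $\lambda/(1+\log\lambda)$ is increasing for $\lambda\ge1$, so Theorem 2 gives the lower bound in (7). The case $\varepsilon<h$ reduces to $\varepsilon=h$ by (33). □

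Since $\kappa\delta(q)=(K/N)\min_p|qN-pK|$, we can characterize the meshes that retain first-order accuracy.

**COROLLARY 1.** *Consider problem (3) under hypothesis (N), and a sequence of mesh pairs with $K\to\infty$. Then $E^*=O(h)$ if and only if $\rho$ is bounded. If $N/K$ is bounded, this happens if and only if integers $p$ and $q\ge1$ can be chosen for each pair so that $q$ and $|qN-pK|$ remain bounded.*

For most mesh pairs, the logarithmic gap in (7) can be closed. Let $\alpha_0$ be the integer part of $\alpha$ and let $\kappa_0=K/\alpha_0$, so that $\kappa\le\kappa_0\le2\kappa$. For large $\kappa_0$, define

$$
\mu_*=(\kappa_0\log\kappa_0)^{2/3},\qquad \varepsilon_*=\frac{\kappa h}{\mu_*}\asymp h\Big(\frac{\kappa}{\log^2\kappa}\Big)^{1/3}.
$$

When $K\le N<2K$, we have $\varepsilon_*\asymp(h/|\log h|)^{2/3}$.

**THEOREM 4.** *Fix $\eta\in(0,1]$, and let $\kappa_0$ be sufficiently large, depending on $\eta$ and the control problem.*

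(a) *For given $K$ and $\alpha_0$, the ratio $N/K$ is $\eta$-regular at level $\mu_*$ for all but at most $7\eta K$ of the $K$ integers $N\in[\alpha_0K,(\alpha_0+1)K)$.*

(b) *If $N/K$ is $\eta$-regular at level $\mu_*$, then for problem (3) under hypothesis (N),*

$$
c_1\varepsilon_*\le E^*\le E(\varepsilon_*)\le c_2\varepsilon_*,
$$

*with constants that depend only on $\eta$ and the problem. Under (A1)–(A3), the minimizers of Theorem 1 with $\varepsilon=\varepsilon_*$ satisfy $\|z^h-z^*\|_Z\le c_2\varepsilon_*$.*

*Proof.* As $N$ runs through a complete residue system modulo $K$, the product $qN$ takes each residue divisible by $\gcd(q,K)$ exactly $\gcd(q,K)$ times. Hence $\delta(q)\le y$ for at most $2yK+q$ values of $N$.

Summing over $q$, the three conditions in (19) fail for at most $4\eta K+L^2$, $2\eta K+\mu_*$, and $T^2$ values of $N$, respectively. Both $L^2$ and $\mu_*$ are at most $T^2$, and $T^2\le c\mu_*\log\mu_*=o(\kappa_0)$. Since $\kappa_0\le K$, this proves (a).

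For (b), note that $\varepsilon=\varepsilon_*$ corresponds to $\mu=\mu_*$, that $\varepsilon_*\asymp h\sqrt{\mu_*}/\log\mu_*$, and that $\varepsilon_*+h/\varepsilon_*\to0$ as $\kappa_0\to\infty$. The upper bounds follow from Theorem 1 and Lemma 6.

If $\varepsilon\ge\varepsilon_*$, then $E(\varepsilon)\ge c\varepsilon_*$ by (33). If $h\le\varepsilon\le\varepsilon_*$, then $\lambda\ge\eta\sqrt{\mu_*}$, because $\lambda$ is nondecreasing in $\mu$. Theorem 2 then gives $E(\varepsilon)\ge c\varepsilon_*$. Smaller values of $\varepsilon$ are again covered by (33). □

By (8) and Theorem 3, the condition $N\ge cK^2$ ensures an error of order $h$ whatever the ratio may be. Theorem 4 shows that, for (3) under hypothesis (N), no lower bound on $N$ of smaller order has this property.

*Remark.* The minimizers in Theorem 1 are taken over a neighborhood of $z^*$. The control mesh has spacing at least $k$, so
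$$\|z^h-z^*\|_{L^\infty}\le c(h+k^{-1/2}\|z^h-z^*\|_Z).$$
For the parameters in Theorems 3 and 4, the right side is $O(\kappa^{-1/6})$ when $\kappa\ge1$. Thus, for large $\kappa$, $z^h$ lies in the interior of the neighborhood and is a local minimizer of (2).

## 7. Examples.

We consider problem (3) under hypothesis (N), with $K$ large.

First let $N=K+K/q$, where $q$ divides $K$ and $2\le q\le\sqrt K$. Then $\nu$ has period $q$, and $\nu_j=j(q-j)/q^2$ for $0\le j\le q$. Substitution shows that the solution of (13) is

$$
\sigma_j=\frac{j(q-j)}{q^2+2\mu},\qquad e_j=\frac{\mu(q+1-2j)}{q^2+2\mu},\qquad 1\le j\le q,
$$

extended periodically. Hence

$$
D=\frac{\mu}{q^2+2\mu}\sqrt{\frac{q^2-1}3}\asymp\min\{q,\mu/q\}.
$$

By periodicity and (32), $\|ge\|\ge cD$. Theorem 1 and Lemmas 8 and 9 now give

$$
E(\varepsilon)\asymp\varepsilon+h+\min\Big\{hq,\frac h{q\varepsilon}\Big\}\quad(h\le\varepsilon\le1),\qquad E^*\asymp\min\{hq,\sqrt{h/q}\}.
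$$

Since $\lambda\le\min\{q,1+\mu/q\}$, the upper bound in (6) is attained. Choosing $q\asymp K^{1-r}$ gives $E^*\asymp h^r$ for any prescribed $r\in[2/3,1]$. In particular, for $K=q^3$ the order $2/3$ furnished by (4) cannot be improved.

Next suppose that $N$ and $K$ are coprime and that the partial quotients in the continued fraction of $N/K$ are at most $b$. The standard inequalities for convergents [8] give $\delta(q)\ge1/((b+2)q)$ for $1\le q<K$. Hence (19) holds with $\eta=1/(b+2)$ for all large $\mu\le K$, and Theorem 4(b) applies. Moreover, $\lambda\asymp\sqrt\mu$, so Lemma 6 and Theorem 1 show that the lower bound in (6) is attained. Consecutive Fibonacci numbers are an example.

Table 1 collects some of these consequences.

**TABLE 1**
*The exact order of the smallest error for (3) under hypothesis (N).*

| Meshes | Order of $E^*$ |
|---|---|
| $N=K$, $N=K+1$, or $2N=3K+1$ | $h$ |
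| $K=q^2$, $N=q^2+q$ | $h^{3/4}$ |
| $K$ and $N$ consecutive Fibonacci numbers | $(h/\log(1/h))^{2/3}$ |
| $K=q^3$, $N=q^3+q^2$ | $h^{2/3}$ |

## REFERENCES

[1] I. BABUŠKA AND M. SURI, *On locking and robustness in the finite element method*, SIAM J. Numer. Anal., 29 (1992), pp. 1261–1293.

[2] A. V. BALAKRISHNAN, *On a new computing technique in optimal control*, SIAM J. Control, 6 (1968), pp. 149–173.

[3] V. BERESNEVICH, A. HAYNES, AND S. VELANI, *Sums of reciprocals of fractional parts and multiplicative Diophantine approximation*, Mem. Amer. Math. Soc., 263 (2020), no. 1276.

[4] P. B. BOCHEV AND M. D. GUNZBURGER, *On least-squares variational principles for the discretization of optimization and control problems*, Methods Appl. Anal., 12 (2005), pp. 395–426.

[5] E. BOILLAT, *Finite element methods on non-conforming grids by penalizing the matching constraint*, M2AN Math. Model. Numer. Anal., 37 (2003), pp. 357–372.

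[6] G. CHEN, W. H. MILLS, JR., S. SUN, AND D. A. YOST, *Sharp error estimates for a finite element-penalty approach to a class of regulator problems*, Math. Comp., 40 (1983), pp. 151–173.

[7] W. W. HAGER, *Multiplier methods for nonlinear optimal control*, SIAM J. Numer. Anal., 27 (1990), pp. 1061–1080.

[8] A. YA. KHINCHIN, *Continued Fractions*, University of Chicago Press, Chicago, 1964.

[9] L. KUIPERS AND H. NIEDERREITER, *Uniform Distribution of Sequences*, John Wiley, New York, 1974.

[10] J. L. LIONS, *Optimal Control of Systems Governed by Partial Differential Equations*, Springer-Verlag, Berlin, New York, 1971.

[11] M. P. NEUENHOFEN, *High-order convergent finite-elements direct transcription method for constrained optimal control problems*, arXiv:1712.07761, 2017.

[12] M. P. NEUENHOFEN AND E. C. KERRIGAN, *Dynamic optimization with convergence guarantees*, arXiv:1810.04059, 2018.

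[13] W. PRAGER AND J. L. SYNGE, *Approximations in elasticity based on the concept of function space*, Quart. Appl. Math., 5 (1947), pp. 241–269.
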